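\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,vlined,boxruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\epsilon}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{Mini-batch kernel $k$-means without positive definiteness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether mini-batch kernel $k$-means converges when the kernel matrix is symmetric but not positive semidefinite, as happens for nearest-neighbor graph kernels. We show that the learning rate decides the answer. With the count-based learning rate of sklearn, the algorithm approaches the fixed points of Lloyd's algorithm almost surely, for every symmetric matrix and every batch size. In contrast, every learning rate that depends only on the current batch count and on a step size shared by all centers fails on some nearest-neighbor graph, even when the step size goes to $0$. The square-root rate used by Jourdan and Schwartzman fails as well. We then give a truncated algorithm for arbitrary symmetric matrices with entries in $[-1,1]$. From any initial partition it reaches an $\eps$-approximate fixed point whose cost is at most $\eps$ higher. It runs in $\Ot(k^2\eps^{-5})$ time, after which each point is labeled in $\Ot(k\eps^{-2})$ time. Finally, we prove that $\Omega(nk\eps^{-2})$ kernel evaluations are necessary for this task on $n$ points. Since $\Ot(nk\eps^{-1})$ evaluations suffice for positive semidefinite kernels, giving up positive definiteness costs a factor of $1/\eps$ for large $n$, up to logarithms.
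\end{abstract}

\section{Introduction}

Kernel $k$-means touches its input only through a matrix of pairwise similarities. It can therefore be executed on any symmetric matrix, and it is often executed on matrices that come from graphs or from non-Euclidean distances. Its analysis, however, takes place in a Hilbert space, which exists only when the matrix is positive semidefinite (PSD).

The mini-batch kernel $k$-means algorithm of Jourdan and Schwartzman \cite{JS24} is an example. Their guarantees assume a PSD kernel. One of the three kernels in their experiments is $D^{-1}AD^{-1}$, where $A$ is the adjacency matrix of a nearest-neighbor graph and $D$ is its degree matrix. For an undirected graph without loops this matrix has trace $0$, so it is not PSD. With a loop at every vertex, it is PSD only if the graph is a disjoint union of cliques. This leads to our question: \emph{does mini-batch kernel $k$-means need a PSD kernel?}

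\paragraph{Problem statement}
The input is a set $X$ of $n$ points, a parameter $k$, and an arbitrary symmetric function $K:X\times X\to[-1,1]$.\footnote{For PSD kernels $\max|K|$ is the parameter $\gamma^2$ of \cite{JS24}. For other scales, replace $\eps$ by $\eps/\max|K|$ throughout.} We identify each $x\in X$ with a standard basis vector of $\mathbb{R}^X$ and write
\[
\ip{u}{v}=u^\top Kv,\qquad \Delta(u,v)=\ip{u-v}{u-v},\qquad \norm{u}_K=\max_{x\in X}|\ip{x}{u}|.
\]
A \emph{center} is a probability vector on $X$. The number $\Delta(x,c)$ is what the kernel trick reports as the squared distance from $x$ to the center $c$. It may now be negative. A nonnegative vector $u$ has mass $|u|=\sum_x u(x)$ and, if it is nonzero, mean $cm(u)=u/|u|$. We also write $cm$ for the mean of a tuple of points.

A \emph{fractional partition} is a tuple $z=(z^j)_{j\in[k]}$ of nonnegative vectors with $\sum_j z^j(x)=1/n$ for all $x$. It is a \emph{partition} if all entries are $0$ or $1/n$. For centers $\Ccal=(\Ccal^j)_{j\in[k]}$ and a tuple $S$ of points, let
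\[
L(z,\Ccal)=\sum_{j}\sum_{x}z^j(x)\Delta(x,\Ccal^j),\qquad
f_S(\Ccal)=\frac1{|S|}\sum_{x\in S}\min_j\Delta(x,\Ccal^j).
\]
The kernel $k$-means cost of $z$ is $F(z)=L(z,cm(z))$, where $cm(z)$ is the tuple of cluster means and empty clusters contribute $0$.

\paragraph{Fixed points}
Lloyd's algorithm looks for a state in which points belong to their nearest centers and centers are the means of their clusters. We measure the violation of these two conditions by
\[
\gap(z,\Ccal)=L(z,\Ccal)-f_X(\Ccal),\qquad
\err(z,\Ccal)=\sum_j\big\|\,|z^j|\Ccal^j-z^j\big\|_K .
\]
Both are nonnegative. We call $\res=\gap+\err$ the \emph{residual}, and we call $(z,\Ccal)$ a \emph{fixed point} if its residual is $0$. Putting all points in one cluster gives a trivial fixed point, so a local search method should also not lose the quality of its starting solution.

When $K$ is PSD, moving a center towards the mean of its cluster decreases $f_X$, and this drives the usual analyses. For general $K$ the mean is only a stationary point of the cost of its cluster, and the same move can increase $f_X$.

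\paragraph{Learning rates}
In iteration $i$, the mini-batch algorithm draws a batch $B_i$ of $b$ independent uniform points. Let $B_i^j$ consist of those whose nearest center is $\Ccal_i^j$, with ties going to the smallest index, and let $b_i^j=|B_i^j|$. Each center with $b_i^j>0$ moves to
\begin{equation}\label{eq:update}
\Ccal_{i+1}^j=(1-\alpha_i^j)\Ccal_i^j+\alpha_i^j\,cm(B_i^j).
\end{equation}
The \emph{count-based} rate is $\alpha_i^j=b_i^j/\sum_{r\le i}b_r^j$. It is due to MacQueen \cite{Mac67} for $b=1$ and to Sculley \cite{Scu10} in general, and sklearn uses it.

We call a rate \emph{memoryless} if $\alpha_i^j=\eta_i h(b_i^j)$, where $1\ge\eta_1\ge\eta_2\ge\dots>0$ is a deterministic schedule, $h(0)=0$, and $h(s)\in(0,1]$ for $s>0$. This covers stochastic gradient descent ($h(s)=s/b$) and the flat rate of \cite{TM17} ($h(s)=1$). It also covers the rate $\sqrt{b_i^j/b}$ of \cite{Sch23,JS24}, which performed better than the count-based rate in the experiments of \cite{JS24}.

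\paragraph{Our results}
Our first result is that the count-based rate needs only symmetry, and that it has a fast truncated version. That version is Algorithm~\ref{alg:main}, which we describe in Section~\ref{sec:alg} and analyze in Section~\ref{sec:term}. The notation $\Ot$ hides factors polylogarithmic in $n$, w.h.p.\ means with probability $1-O(1/n)$, and $c_0$ is a large absolute constant.

\begin{theorem}\label{thm:main}
The following holds for every symmetric $K:X\times X\to[-1,1]$.

(1) Run \eqref{eq:update} with the count-based rate, any batch size and any initial centers. Let $z_i$ be the average of the partitions of $X$ induced by $\Ccal_1,\dots,\Ccal_{i-1}$. Almost surely, $F(z_i)$ converges, $\frac1t\sum_{i=2}^t\res(z_i,\Ccal_i)\to0$, and every limit point of $(z_i)$ assigns each point only to clusters whose mean is nearest to it among the nonempty clusters.

(2) Let $\eps\in(0,1)$ and $n\ge c_0k\eps^{-2}\ln n$. Given a partition $P$, Algorithm~\ref{alg:main} stores $\Ot(k\eps^{-2})$ points and terminates w.h.p.\ in $\Ot(k^2\eps^{-5})$ time. It returns centers $\Ccal$ and an implicit partition $Q$ such that w.h.p.
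\begin{equation}\label{eq:task}
\res(Q,\Ccal)\le\eps\qquad\text{and}\qquad F(Q)\le F(P)+\eps .
\end{equation}
The label of any point in $Q$ can be computed in $\Ot(k\eps^{-2})$ time.
\end{theorem}

One might attribute the first claim to the fact that the steps become small. In Section~\ref{sec:cycle} we show that small steps are not enough.

\begin{theorem}\label{thm:cycle}
(1) For every $b$ and $h$ there are a regular graph with adjacency matrix $K$, three initial centers and a constant $c>0$ with the following property. For every schedule with $\eta_1\le c$ and every $t\le\infty$, with probability at least $1-4\sum_{i\le t}e^{-c/\eta_i}$ the memoryless rate gives
\begin{equation}\label{eq:far}
\res(z,\Ccal_i)\ge c\quad\text{for all $i\le t$ and all fractional partitions $z$.}
\end{equation}

(2) There are a regular graph, four initial centers and a constant $c>0$ such that, for all $b$ and $t$, the rate $\sqrt{b_i^j/b}$ gives \eqref{eq:far} with probability at least $1-te^{-cb}/c$.

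In both cases the graph can be made arbitrarily large without changing $c$.
\end{theorem}

For example, take $\eta_i=1/(i+i_0)$ with $i_0$ large. Then with probability $0.99$ no iterate ever comes close to a fixed point, so no stopping rule can help.

These instances are nearest-neighbor kernels. If $A$ is $\ell$-regular, Euclidean points with Gram matrix $nI+A$ have squared distances $2n-2A_{xy}$, so their $\ell$-nearest-neighbor graph is $A$. Moreover, $D^{-1}AD^{-1}=A/\ell^2$. The constant $c$ is very small, and we make no claim about how often this behavior occurs on real data.

In Section~\ref{sec:lower} we show that the labeling time of Algorithm~\ref{alg:main} is optimal up to logarithmic factors.

\begin{theorem}\label{thm:lower}
Let $k\ge2$, $\eps\le1/c_0$ and $n\ge c_0k^2\eps^{-2}$. Suppose that for every $P$ and every symmetric $K:X\times X\to[-1,1]$, a randomized algorithm outputs with probability at least $0.9$ a partition $Q$ that satisfies \eqref{eq:task} for some $\Ccal$. Then it makes $\Omega(nk\eps^{-2})$ kernel evaluations in the worst case.
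\end{theorem}

Thus the task \eqref{eq:task} takes $\widetilde\Theta(nk\eps^{-2})$ evaluations once $n$ exceeds a fixed polynomial in $k/\eps$. For PSD kernels, $\Ot(nk\eps^{-1})$ evaluations suffice to find a $(1+\eps)$-approximate partition $Q$, if running time is ignored \cite{MM17}. This $Q$ satisfies \eqref{eq:task} with $\Ccal=cm(Q)$, because the optimum is then at most $1$ and is a lower bound on $f_X$. The two settings therefore differ by a factor of at least $1/\eps$, up to logarithms.

For comparison, the total running time bound of \cite{JS24} is $\Ot(k\eps^{-5})$. Theorem~\ref{thm:main} has the same dependence on $\eps$ and one more factor of $k$. It drops the PSD assumption, and it bounds the residual of the output.

\section{Related work}

In Euclidean space, stochastic $k$-means converges under suitable assumptions for both count-based and memoryless rates \cite{TM17,SMD22}. Termination under an early stopping condition was proved in \cite{Sch23} and extended to Hilbert spaces in \cite{JS24}. From the latter we borrow the truncation of centers and the recursive maintenance of inner products.

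Clustering from non-Euclidean dissimilarities is known as relational clustering; see \cite{Ros14} for a review of batch and online variants. Full-batch methods need not converge in this setting \cite{HH10}. The standard remedy adds a multiple of the identity to $K$ until it is PSD \cite{HB94,RLKB03,DGK07}. For a bounded matrix the required shift can be of order $n$, in which case the batch size required in \cite{JS24} exceeds $n$. Hartigan's method, studied for kernels in \cite{FRV21}, decreases $F$ with every move and so terminates for any symmetric matrix, but it reads all $n^2$ entries. Sampling schemes for dense partition problems \cite{GGR98} avoid this and approximate the global optimum, in time exponential in $1/\eps$. We are not aware of an earlier convergence guarantee for online or mini-batch $k$-means on an unmodified indefinite matrix.

Pokojovy, Jobe and Lacoste-Julien \cite{PJL26} show that Lloyd's algorithm is the Frank--Wolfe method on fractional partitions, and our $\gap$ corresponds to their Frank--Wolfe gap. Their analysis uses the concavity of $F$, which fails here. Our proof of Theorem~\ref{thm:main}(1) follows the argument of Monderer and Shapley \cite{MS96} for fictitious play in games with identical interests. In addition we must handle sampling, and the unbounded curvature of $F$ near empty clusters. Exponential moving averages of cluster sums and counts, which Algorithm~\ref{alg:main} uses, are common in vector quantization \cite{OVK17}.

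The mechanism behind Theorem~\ref{thm:cycle} is the classical oscillator with a fast activator and a slow inhibitor \cite{Fit61}. The last step in the proof of Theorem~\ref{thm:lower} is the standard change of measure for bandits \cite{ACFS02}. For $(1+\eps)$-approximate kernel $k$-means with PSD kernels, a lower bound of $\Omega(nk/\eps)$ evaluations is given in \cite{FWY19}.

\section{Preliminaries}

We have $|\ip uv|\le\norm u_K\norm v_1\le\norm u_1\norm v_1$. Also $\Delta(x,c)-\Delta(x,c')=\ip{c'-c}{2x-c-c'}$. Hence, for centers $c,c'$ and $x\in X$,
\begin{equation}\label{eq:lip}
|\Delta(c,c')|\le4,\qquad |\Delta(x,c)-\Delta(x,c')|\le4\norm{c-c'}_K .
\end{equation}
In particular,
\begin{equation}\label{eq:FL}
|F(z)-L(z,\Ccal)|\le4\err(z,\Ccal).
\end{equation}

We extend $L$ and $F$ to arbitrary tuples of nonnegative vectors, and we write $F(u)$ for the cost of a single cluster $u$. Note that $F(au)=aF(u)$ for $a\ge0$, and that $|F|\le4$ when the total mass is $1$.

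\begin{lemma}\label{lem:merge}
Let $u,v$ be nonnegative vectors with $v\neq0$, and let $c$ be a center with $u=|u|c$. Then
\[
F(u+v)=F(u)+\sum_xv(x)\Delta(x,c)-\frac{|v|^2}{|u|+|v|}\,\Delta(cm(v),c).
\]
Consequently, $F$ is $8$-Lipschitz in the $\ell_1$ norm.
\end{lemma}
\begin{proof}
The familiar identity $\sum_xa(x)\Delta(x,c)=F(a)+|a|\Delta(cm(a),c)$ (see \cite{KMN04}) uses only bilinearity and symmetry. Apply it to $a=u+v$, and note that $cm(a)-c=\frac{|v|}{|u|+|v|}(cm(v)-c)$. This gives the formula. By \eqref{eq:lip} it follows that $|F(u+v)-F(u)|\le8|v|$. To compare two arbitrary nonnegative vectors, pass through their entrywise minimum.
\end{proof}

\section{Our algorithm}\label{sec:alg}

We first isolate the property of the count-based rate that we need. Let $(X_i^j)_{j\in[k]}$ be the partition of $X$ induced by $\Ccal_i$, and put
\[
Y_i^j=\frac1b\sum_{x\in B_i^j}x,\qquad y_i^j=\frac1n\sum_{x\in X_i^j}x .
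\]
Then $y_i$ is a partition, and it is the expectation of $Y_i$ given the earlier batches.

\paragraph{A common clock}
Suppose there are deterministic weights $\omega_{i,r}\ge0$ with $\sum_{r<i}\omega_{i,r}=1$, which do not depend on $j$, such that
\begin{equation}\label{eq:clock}
\Ccal_i^j=cm(m_i^j)\ \text{ whenever }m_i^j\ne0,\qquad\text{where}\quad m_i=\sum_{r<i}\omega_{i,r}Y_r .
\end{equation}
In words, all centers forget a given batch at the same speed. Then $m_i$ is a sampled version of
\[
z_i=\sum_{r<i}\omega_{i,r}\,y_r,
\]
and $z_i$ is a fractional partition. The count-based rate satisfies \eqref{eq:clock} for $i\ge2$, with $\omega_{i,r}=1/(i-1)$ for $1\le r<i$. Under the rate $\sqrt{b_i^j/b}$, in contrast, large clusters forget faster than small ones.

\subsection{Truncating by age}

The truncation of \cite{JS24} keeps a fixed number of recent points for each center. To preserve \eqref{eq:clock}, we keep a fixed number of recent \emph{batches}.

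We prove \eqref{eq:task} with $O(\eps)$ in place of $\eps$, for $\eps$ below a small absolute constant. Theorem~\ref{thm:main}(2) follows by running the algorithm with $\eps$ divided by a constant. Set
\[
\eta=\frac{\eps}{k\ln(1/\eps)},\qquad
W=\Big\lceil\frac{\ln(1/\eps)}{\eta}\Big\rceil,\qquad
b=\Big\lceil\frac{\ln n}{\eps}\Big\rceil,\qquad
\omega_s=\frac{\eta(1-\eta)^{s-1}}{1-(1-\eta)^W}\quad(s\in[W]).
\]
A batch of age $s$ has weight $\omega_{i,i-s}=\omega_s$. The window is initially filled with batches $B_{1-W},\dots,B_0$ labeled according to $P$. We set $y_r=P$ for $r\le0$, so that $z_1=P$. The absolute constant $c_*$ in the stopping condition is fixed in Section~\ref{sec:term}.

\begin{algorithm}[htbp]
\DontPrintSemicolon
\caption{Mini-batch kernel $k$-means truncated by age}\label{alg:main}
Sample a validation tuple $S$ of $\lceil\eps^{-2}\ln n\rceil$ independent uniform points\;
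Sample $B_{1-W},\dots,B_0$ and split each of them according to $P$\;
\For{$i=1$ \KwTo $\infty$}{
  $m_i=\sum_{s=1}^W\omega_sY_{i-s}$\;
  $\Ccal_i^j=cm(m_i^j)$ for all $j$ (a fixed point of $X$ if $m_i^j=0$)\;
  \lIf{$F(m_i)-f_S(\Ccal_i)<c_*\eps$}{return $\Ccal_i$ and the labeling rule below}
  Sample $B_i$ and split it according to the nearest center in $\Ccal_i$\;
}
\textbf{Labeling rule for $Q$:} independently for each $x$, draw $s\in[W]$ with probability $\omega_s$ and give $x$ its label in $y_{i-s}$\;
\end{algorithm}

The algorithm stops when fresh points are no longer noticeably cheaper than the stored ones. The labeling rule is a randomized rounding of $z_i$. We do not output the partition induced by $\Ccal_i$, because that would be a full Lloyd step, which need not preserve the cost.

\paragraph{Implementation and runtime}
The window holds $Wb=\Ot(k\eps^{-2})$ points. With $\theta=(1-\eta)\omega_W=\omega_1-\eta$ we have
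\begin{equation}\label{eq:rec}
m_{i+1}=(1-\eta)m_i+\eta Y_i+\theta(Y_i-Y_{i-W}).
\end{equation}
Since $(1-\eta)^W\le\eps$, we have $\theta\le2\eta\eps$ and $\omega_1\le2\eta$.

We use \eqref{eq:rec} to maintain $|m_i^j|$, $\sum_xm_i^j(x)K(x,x)$, $\ip{m_i^j}{m_i^j}$, and $\ip{x}{m_i^j}$ for $x\in S$. These determine $F(m_i)$ and $f_S(\Ccal_i)$. Initializing them takes $\Ot(k^2\eps^{-4})$ time. In each iteration $2b$ points enter or leave the window, and each is compared with the window and with $S$. An iteration therefore takes $O(Wb^2+|S|(b+k))=\Ot(k\eps^{-3})$ time.

For labeling we keep the last $2W$ batches, and the numbers $|m_r^j|$ and $\ip{m_r^j}{m_r^j}$ of the last $W$ iterations. A label is then either read from $P$ or found by one nearest-center computation, in $O(Wb)$ time.

\section{Convergence and termination guarantees}\label{sec:term}

In this section we prove Theorem~\ref{thm:main}.

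\paragraph{Proof outline}
We track the cost $F(m_i)$ of the stored points. A step of size $\eta$ decreases it by about $\eta\gap(z_i,\Ccal_i)$, up to a second-order term. For PSD kernels that term only helps. For general kernels it has either sign, and it is large when a light cluster receives many points. Such a cluster then stops being light, so the term is small on average.

We begin by showing that $m_i$ is close to $z_i$.

\begin{lemma}\label{lem:conc}
Assume \eqref{eq:clock}. Fix $i$, let $\bar\omega\ge\max_r\omega_{i,r}$, let $\lambda,\delta\in(0,1]$, and put
\[
\beta=\lambda+\frac{k\bar\omega}{b\lambda}\ln\frac{2k(n+2)}\delta .
\]
With probability at least $1-\delta$,
\[
\err(z_i,\Ccal_i)\le2\beta,\qquad|F(m_i)-L(z_i,\Ccal_i)|\le4\beta,\qquad|F(m_i)-F(z_i)|\le12\beta .
\]
\end{lemma}
\begin{proof}
Let $\xi^j=m_i^j-z_i^j$. The \emph{test vectors} are the $n$ rows of $K$, its diagonal $\diag K$, and the all-ones vector $\mathbf 1$. Fix $j$ and a test vector $v$.

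For a point $x$ of $B_r$, let $U=v(x)$ if $x$ receives label $j$, and $U=0$ otherwise. Given the earlier batches, these variables are independent, with $|U|\le1$ and $E[U^2]\le|y_r^j|$. Since $e^a\le1+a+a^2$ for $|a|\le1$, we get $E[e^{a(U-E[U])}]\le e^{a^2|y_r^j|}$. Take $a=\pm\lambda\omega_{i,r}/\bar\omega$, so that $a^2\le\lambda^2\omega_{i,r}/\bar\omega$. Conditioning on the batches one at a time gives
\[
E\Big[\exp\Big(\frac{b\lambda}{\bar\omega}\big(\pm v^\top\xi^j-\lambda|z_i^j|\big)\Big)\Big]\le1 .
\]
By Markov's inequality and a union bound, with probability at least $1-\delta$ all $j$ and $v$ satisfy
\[
|v^\top\xi^j|\le\beta_j:=\lambda|z_i^j|+\frac{\bar\omega}{b\lambda}\ln\frac{2k(n+2)}{\delta}.
\]
Note that $\sum_j\beta_j=\beta$.

As $m_i^j=|m_i^j|\Ccal_i^j$, we have $|z_i^j|\Ccal_i^j-z_i^j=\xi^j-(\mathbf 1^\top\xi^j)\Ccal_i^j$. This gives the first bound. Next,
\[
F(m_i)-L(z_i,\Ccal_i)=\sum_j\big(\diag K-2K\Ccal_i^j+\ip{\Ccal_i^j}{\Ccal_i^j}\mathbf 1\big)^\top\xi^j ,
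\]
and $K\Ccal_i^j$ is a convex combination of rows of $K$. This gives the second bound. The third follows from \eqref{eq:FL}.
\end{proof}

The next two lemmas describe a single step and bound the second-order terms.

\begin{lemma}\label{lem:step}
Assume \eqref{eq:clock}. Let $\eta\in(0,1)$ and $m'=(1-\eta)m_i+\eta Y_i$. Then
\[
\Big|F(m')-F(m_i)+\eta\big(F(m_i)-f_{B_i}(\Ccal_i)\big)\Big|\le4\eta\Lambda_i,
\qquad\text{where}\quad\Lambda_i=\sum_{j:\,Y_i^j\ne0}\frac{\eta|Y_i^j|^2}{|m'^j|}.
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:merge} with $u=(1-\eta)m_i^j$, $v=\eta Y_i^j$ and $c=\Ccal_i^j$, and sum over $j$. Then use $L(Y_i,\Ccal_i)=f_{B_i}(\Ccal_i)$ and \eqref{eq:lip}.
\end{proof}

\begin{lemma}\label{lem:sum}
For every interval $I$ of $\ell$ iterations, with the convention $0/0=0$,
\[
\sum_{i\in I}\sum_{j\in[k]}\frac{|Y_i^j|^2}{\sum_{r\in I,\,r\le i}|Y_r^j|}\le2k\ln(1+\ell/k).
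\]
\end{lemma}
\begin{proof}
Consider a term $p^2/s$ with $p>0$. As $p\le\min\{1,s\}$,
\[
\frac{p^2}s\le p\min\{1,1/s\}\le\frac{2p}{1+s}\le2\ln\frac{1+s}{1+s-p}.
\]
For each $j$ these bounds telescope to $2\ln(1+\sum_{r\in I}|Y_r^j|)$. The claim follows from the concavity of the logarithm, since $\sum_j|Y_r^j|=1$.
\end{proof}

\paragraph{The count-based rate}
We prove Theorem~\ref{thm:main}(1). Here $m_{i+1}=(1-1/i)m_i+Y_i/i$, so Lemma~\ref{lem:step} applies with $\eta=1/i$. Lemma~\ref{lem:sum} gives $\sum_{i\le t}\Lambda_i=O(k\log t)$, and summing over dyadic intervals gives $\sum_i\Lambda_i/i<\infty$.

Apply Lemma~\ref{lem:conc} with $\lambda=i^{-1/2}$ and $\delta=i^{-2}$. By the Borel--Cantelli lemma, its three quantities are almost surely $O(i^{-1/2}\log i)$ as $i\to\infty$. Writing $\gap_i=\gap(z_i,\Ccal_i)$, we obtain
\[
F(m_{i+1})-F(m_i)=-\frac{\gap_i}{i}+\frac{f_{B_i}(\Ccal_i)-f_X(\Ccal_i)}{i}+r_i,\qquad\sum_i|r_i|<\infty .
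\]
The middle terms are the increments of an $L^2$-bounded martingale, so their sum converges almost surely. Since $F$ is bounded and $\gap_i\ge0$, it follows that $\sum_i\gap_i/i<\infty$ and that $F(m_i)$ converges. Hence $F(z_i)$ converges. Kronecker's lemma gives $\frac1t\sum_{i\le t}\gap_i\to0$, and we already know that $\err(z_i,\Ccal_i)\to0$.

Finally, suppose that a limit point $z$ has $z^j(x)>0$, $z^{j'}\ne0$ and $\Delta(x,cm(z^j))>\Delta(x,cm(z^{j'}))$. Since $\err(z_i,\Ccal_i)\to0$, there is an $a>0$ such that $\gap_i\ge a$ for all large $i$ with $\norm{z_i-z}_1\le2a$. We have $\norm{z_{i+1}-z_i}_1\le2/i$. So each visit to within distance $a$ of $z$ begins a stretch of iterations within distance $2a$ on which $\sum1/i\ge a/2$. There are arbitrarily late visits, which contradicts $\sum_i\gap_i/i<\infty$. \qed

\paragraph{Truncated termination}
We prove Theorem~\ref{thm:main}(2). Let $T=\lceil9/(\eps\eta)\rceil=\Ot(k\eps^{-2})$, and note that $T=O(n)$. Consider the loop without its stopping condition. This process is independent of $S$. W.h.p.\ the following hold for all $i,t\le T+1$.
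\begin{enumerate}
\item[(a)] The three quantities of Lemma~\ref{lem:conc} are $O(\eps)$. Indeed, $\lambda=\eps$, $\bar\omega=2\eta$ and $\delta=n^{-3}$ give $\beta=\eps+O(k\eta)=O(\eps)$.
\item[(b)] $|f_S(\Ccal_i)-f_X(\Ccal_i)|=O(\eps)$, by Hoeffding's inequality.
\item[(c)] $\sum_{i\le t}(f_{B_i}(\Ccal_i)-f_X(\Ccal_i))\le O(\sqrt{t\ln n/b})\le O(\eps t+1)$, by Azuma's inequality applied to the $bt$ sampled points.
\end{enumerate}

Define $m'$ and $\Lambda_i$ as in Lemma~\ref{lem:step}, and cut time into intervals of length $\ell=\lfloor1/(2\eta)\rfloor\le W$. For $0\le s\le\ell$, the weight of $Y_{i-s}$ in $m'$ is at least $\eta(1-\eta)^s\ge\eta/2$. By Lemma~\ref{lem:sum}, the sum of $\Lambda_i$ over one interval is at most $4k\ln(1+\ell/k)=O(\eps\ell)$. Hence $\eta\sum_{i\le t}\Lambda_i=O(\eps(\eta t+1))$. Also, \eqref{eq:rec} and Lemma~\ref{lem:merge} give $|F(m_{i+1})-F(m')|\le16\theta\le32\eta\eps$.

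Suppose that the algorithm does not stop in iterations $1,\dots,t$, where $0\le t\le T$. Summing Lemma~\ref{lem:step} and using (b) and (c), we get
\[
F(m_{t+1})-F(m_1)\le-c_*\eps\eta t+c'\eps(\eta t+1)
\]
for an absolute constant $c'$ that does not depend on $c_*$. We set $c_*=c'+1$, so that the right side equals $-\eps\eta t+c'\eps$. For $t=T$ this is less than $-8$, which is impossible. So the algorithm stops at some iteration $i\le T$, after $\Ot(k^2\eps^{-5})$ time, and $F(m_i)\le F(m_1)+c'\eps$.

\paragraph{Putting everything together}
By the stopping condition, (a), (b) and $z_1=P$,
\[
\res(z_i,\Ccal_i)=O(\eps),\qquad F(z_i)\le F(P)+O(\eps).
\]
It remains to pass from $z_i$ to $Q$. Given the run, the labels are independent and $E[Q]=z_i$. Repeat the exponential moment calculation of Lemma~\ref{lem:conc} with one variable $U$ for each $x\in X$ and with $a=\pm\eps$. It shows that w.h.p., for all $j$ and all test vectors $v$,
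\[
|v^\top(Q^j-z_i^j)|\le\eps|z_i^j|+O\Big(\frac{\ln n}{n\eps}\Big).
\]
These bounds sum to $O(\eps)$ over $j$, because $n\ge k\eps^{-2}\ln n$. As in that lemma, replacing $z_i$ by $Q$ therefore changes $\err(\cdot,\Ccal_i)$ and $L(\cdot,\Ccal_i)$ by $O(\eps)$. By \eqref{eq:FL} it also changes $F$ by $O(\eps)$. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Failure of memoryless learning rates}\label{sec:cycle}

In this section we prove Theorem~\ref{thm:cycle}.

\paragraph{Proof outline}
A large cluster competes with two small clusters for two light groups of points. When both groups join the large cluster, its center quickly becomes more attractive to them. The two abandoned centers also become more attractive, more strongly but more slowly, and they eventually win the groups back. Then the process repeats in the other direction. We exhibit a compact set of centers that contains no fixed point and whose boundary repels the iterates.

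\paragraph{Section preliminaries}
Let $\bar h(q)=E[h(\mathrm{Bin}(b,q))]$. Conditioning on $b_i^j$ shows that
\begin{equation}\label{eq:drift}
E[\Ccal_{i+1}^j-\Ccal_i^j\mid\Ccal_i]=\eta_i\,\bar h(|X_i^j|/n)\,\big(cm(X_i^j)-\Ccal_i^j\big).
\end{equation}
The polynomial $\bar h$ vanishes at $0$ and is positive on $(0,1]$. We can therefore fix a rational $p\in(0,1/4]$ with
\[
\rho:=\bar h(p)/\bar h(1-2p)\le1/4 .
\]
Let $w>0$ be a sufficiently small rational number. In this section, constants in $O(\cdot)$ may depend on $b,h,p$, but not on $w$ or $n$.

\paragraph{The graph}
The vertices have five types $A_0,A_1,A_2,V_1,V_2$, with sizes proportional to $1-2p,\,p,\,p,\,w,\,w$. The index $a$ always ranges over $\{1,2\}$. Put $R=2+1/p$. Define a symmetric function $d$ on types by $d(T,T)=0$,
\[
d(V_a,A_0)=-1,\qquad d(V_a,A_a)=-1-\frac{3w}{2p},\qquad d(V_1,V_2)=-R,
\]
and $d=1$ on all other pairs. Let $\bar d(T)$ be the size-weighted average of $d(T,\cdot)$, let $\psi(T)=\bar d(T)-\bar d(V_1)$, and set
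\[
\bar K(T,T')=\frac{\psi(T)+\psi(T')-d(T,T')}{R}.
\]
All rows of $\bar K$ have the same size-weighted average. By symmetry $\psi(V_a)=0$, so $\bar K(V_a,V_a)=0$ and $\bar K(V_1,V_2)=1$. As $w\to0$ we have $\psi(A_0)\to1$ and $\psi(A_a)\to2-3p$, and the other entries of $R\bar K$ tend to
\[
\begin{array}{ccccccc}
A_0A_0&A_0A_a&A_aA_a&A_1A_2&V_aA_0&V_aA_a&V_aA_{3-a}\\\hline
2&2-3p&4-6p&3-6p&2&3-3p&1-3p
\end{array}
\]
Since $R\ge6$, these entries of $\bar K$ are rational numbers in $(0,1)$.

For suitably divisible type sizes there is thus a simple graph in which every vertex of $T$ has exactly $\bar K(T,T')|T'|$ neighbors in $T'$. We use a circulant graph inside each type and a biregular bipartite graph between any two types. This graph is regular, and we let $K$ be its adjacency matrix. We index the centers by $j\in\{0,1,2\}$ and start with $\Ccal^j$ uniform on $A_j$.

\paragraph{The trapping region}
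Consider centers such that $\Ccal^0$ is supported on $A_0\cup V_1\cup V_2$ and $\Ccal^a$ is supported on $A_a\cup V_a$. Write $\Ccal^j(T)$ for the mass of $\Ccal^j$ on type $T$, and define $u_a,v_a$ by
\[
\Ccal^0(V_a)=\frac{w(1+u_a)}{2(1-2p)},\qquad\Ccal^a(V_a)=\frac{w(1-v_a)}{2p}.
\]
Let $\xi^j$ be the restriction of $\Ccal^j$ to $A_j$, minus its average over $A_j$. With $\kappa=p/(1-2p)$, put
\[
g_a=-v_a-\kappa u_a+(\kappa+\tfrac12)u_{3-a}.
\]
For any pair such as $(u_1,u_2)$, write $u=(u_1+u_2)/2$ and $\tilde u=(u_1-u_2)/2$. With $\mu=2\kappa+\frac12$ we have
\[
g=u/2-v,\qquad\tilde g=-\mu\tilde u-\tilde v .
\]
Finally, let $\zeta=v-\rho u$, and define four quadratic functions of the centers:
\[
H_1=n\sum_j\norm{\xi^j}_2^2,\quad H_2=\sum_a(\rho u_a^2+v_a^2),\quad H_3=\mu\tilde u^2+\tilde v^2/\rho,\quad H_4=g^2+\zeta^2 .
\]
Let $\Gamma$ be the compact set of centers with the above supports and
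\[
H_1\le w^4,\qquad H_2\le10,\qquad H_3\le\sqrt w,\qquad H_4\ge1/1000 .
\]
The four \emph{buffers} are the parts of $\Gamma$ where, respectively,
\[
H_1\ge w^4/2,\qquad H_2\ge9,\qquad H_3\ge\sqrt w/2,\qquad H_4\le1/625 .
\]
The initial centers have $\xi^j=0$, $u_a=-1$ and $v_a=1$. They lie in $\Gamma$ and outside all buffers.

\begin{lemma}\label{lem:assign}
Let $\Ccal\in\Gamma$, and assign the points to nearest centers, possibly fractionally. Then $A_j$ goes to center $j$, and $V_a$ is split between centers $0$ and $a$. Let $(1+\sigma_a)/2$ be the fraction of $V_a$ that goes to center $0$. Then
\[
\tilde g\tilde\sigma\ge-O(w),\qquad g\sigma\ge|g|-O(w^{1/4}).
\]
\end{lemma}
\begin{proof}
We have $\norm{\xi^j}_1\le w^2$, so replacing $\Ccal^j$ by $\Ccal^j-\xi^j$ changes each $\Delta(x,\Ccal^j)$ by $O(w^2)$. After this replacement the centers are constant on each of $A_0,A_1,A_2$. Also, $K$ is constant on each block $V_a\times V_{a'}$, and the centers have mass $O(w)$ on $V_1\cup V_2$. Hence, for $x$ of type $T$,
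\[
\Delta(x,\Ccal^j)=-\bar K(T,T)+\frac2R\,D_j(T)+\text{error},
\]
where
\[
D_j(T)=\sum_{T'}\Ccal^j(T')d(T,T')-\frac12\sum_{T',T''}\Ccal^j(T')\Ccal^j(T'')d(T',T'').
\]
The error is $O(w^2)$ for $T=V_a$ and $O(w)$ otherwise. Since $D_j(T)=d(T,A_j)+O(w)$, the first claim follows.

Expanding to first order,
\begin{align*}
D_0(V_a)&=-1+2\Ccal^0(V_a)-\Ccal^0(V_{3-a})/p+O(w^2),\\
D_a(V_a)&=-1-\frac{3w}{2p}+2\Ccal^a(V_a)+O(w^2).
\end{align*}
As $\kappa+\frac12=\frac1{2(1-2p)}$, this gives $D_a(V_a)-D_0(V_a)=\frac wp\,g_a+O(w^2)$. So $\sigma_a=\sign(g_a)$ unless $g_a=O(w)$.

If $\sigma_1>\sigma_2$, then $\sigma_1>-1$ and $\sigma_2<1$, so $g_1\ge-O(w)$ and $g_2\le O(w)$. Together with the symmetric case, this proves the first inequality. For the second, $H_3\le\sqrt w$ gives $g_a=g+O(w^{1/4})$. Thus $\sigma_1=\sigma_2=\sign(g)$ unless $g=O(w^{1/4})$.
\end{proof}

In particular, a step from $\Gamma$ preserves the supports of the centers. We use a dot for the derivative in the direction of the expected step \eqref{eq:drift} divided by $\eta_i\bar h(1-2p)$.

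\begin{lemma}\label{lem:inward}
On their respective buffers, $\dot H_1$, $\dot H_2$, $\dot H_3$ and $-\dot H_4$ are bounded above by a negative constant (depending on $w$).
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:assign}, the clusters contain fractions $1-2p+O(w)$, $p+O(w)$ and $p+O(w)$ of the points, and their means are constant on each $A_j$. So \eqref{eq:drift} gives
\begin{equation}\label{eq:ode}
\dot u_a=\sigma_a-u_a+O(w),\qquad\dot v_a=\rho(\sigma_a-v_a)+O(w),
\end{equation}
and $\dot\xi^j=-\rho_j\xi^j$ with $\rho_j\ge\rho/2$. In particular, $\dot H_1\le-\rho H_1$.

Let $N^2=\sum_a(u_a^2+v_a^2)\ge H_2$. By Cauchy--Schwarz, $\frac12\dot H_2\le\rho(2N-N^2)+O(w)$. On the second buffer $N\ge3$, so this is at most $-3\rho+O(w)$.

By Lemma~\ref{lem:assign},
\[
\tfrac12\dot H_3=-\tilde g\tilde\sigma-\mu\tilde u^2-\tilde v^2+O(w)\le-\rho H_3+O(w),
\]
which is at most $-\rho\sqrt w/2+O(w)$ on the third buffer.

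For $H_4$, let $\chi=\frac12-\rho\in[\frac14,\frac12)$, so that $g+\zeta=\chi u$. Up to $O(w)$, \eqref{eq:ode} gives
\[
\dot g=\chi\sigma-(1-\rho)\frac{g+\zeta}{2\chi}-\rho g,\qquad
\dot\zeta=\rho\Big(g+\frac{g+\zeta}{2\chi}\Big).
\]
Using $1\le\frac1{2\chi}\le2$, $\rho\le\frac14$ and Lemma~\ref{lem:assign},
\begin{align*}
\tfrac12\dot H_4&\ge\tfrac14|g|-\tfrac94g^2-\tfrac{11}4|g\zeta|+\rho\zeta^2-O(w^{1/4})\\
&\ge|g|\big(\tfrac14-5\sqrt{H_4}\big)+\rho\zeta^2-O(w^{1/4}).
\end{align*}
On the fourth buffer $|g|\le\sqrt{H_4}\le1/25$, so the first term is at least $|g|/20\ge g^2$. Hence $\frac12\dot H_4\ge\rho/1000-O(w^{1/4})$.
\end{proof}

\begin{lemma}\label{lem:nofix}
There is a $c>0$ such that $\res(z,\Ccal)\ge c$ for all $\Ccal\in\Gamma$ and all fractional partitions $z$.
\end{lemma}
\begin{proof}
The residual is continuous and its domain is compact, so it suffices to rule out $\res(z,\Ccal)=0$. In that case $z$ is a nearest-center assignment, so Lemma~\ref{lem:assign} applies to it, and $K(\Ccal^j-cm(z^j))=0$ for all $j$. Let $\delta^j$ be the vector of type masses of $\Ccal^j-cm(z^j)$. Averaging the last equation over each type gives $\bar K\delta^j=0$.

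The vector $\delta^a$ is a multiple of $V_a-A_a$, on which the quadratic form $\bar K$ has value $\frac2Rd(V_a,A_a)\ne0$. The vector $\delta^0$ lies in the span of $V_1-A_0$ and $V_2-A_0$. Their Gram matrix under $\bar K$ is
\[
\frac2R\begin{pmatrix}-1&1/(2p)\\1/(2p)&-1\end{pmatrix},
\]
which is nonsingular. So all $\delta^j$ vanish.

It follows that $u_a$ and $v_a$ both equal $\sigma_a+O(w)$, and hence $g=-\sigma/2+O(w)$. The inequality $g\sigma\ge|g|-O(w^{1/4})$ now forces $\sigma=O(w^{1/4})$. But then $H_4=O(\sqrt w)$, contradicting $\Ccal\in\Gamma$.
\end{proof}

We also need a standard drift estimate, which is proved in Appendix~\ref{app:cycle}.

\begin{lemma}\label{lem:barrier}
For all $l<l'$ and $0<c_2\le c_1$ there is a $c>0$ with the following property. Let $c\ge\eta_1\ge\eta_2\ge\dots>0$, let $(Z_i)$ be an adapted process with $Z_1\le l$, and let $\tau$ be a stopping time. Suppose that for $i<\tau$ we have $|Z_{i+1}-Z_i|\le c_1\eta_i$, and that the conditional mean of this increment is at most $-c_2\eta_i$ if also $Z_i>l$. Then
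\[
\Pr[Z_i>l'\text{ for some }i\le\min\{t,\tau\}]\le\sum_{r\le t}e^{-c/\eta_r}.
\]
\end{lemma}

\paragraph{Putting everything together}
Fix $w$ and the graph, and let $\tau$ be the first iteration at which the centers are outside $\Gamma$. Each $H\in\{H_1,H_2,H_3,-H_4\}$ is quadratic. So, with constants that now depend on the graph, its increments before $\tau$ are $O(\eta_i)$ and have conditional mean $\eta_i\bar h(1-2p)\dot H+O(\eta_i^2)$.

If $\eta_1$ is small, Lemma~\ref{lem:inward} allows us to apply Lemma~\ref{lem:barrier} to each of the four functions. We get $\Pr[\tau\le t,\ \tau<\infty]\le4\sum_{i\le t}e^{-c/\eta_i}$. With Lemma~\ref{lem:nofix} this proves the first claim of Theorem~\ref{thm:cycle}.

For the second claim we add a fourth cluster that holds almost all the points. This makes the rate $\sqrt{b_i^j/b}$ small for the other three clusters. The details are in Appendix~\ref{app:cycle}.

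To enlarge either graph, replace every vertex by the same number of pairwise nonadjacent twins. The graph remains regular. The kernel depends only on twin classes, so the law of the process on classes and the residuals are unchanged. \qed

\section{Lower bound on kernel evaluations}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}. We plant a weak clustering in noise and let $P$ reveal all but one percent of it. Any output satisfying \eqref{eq:task} must recover most of the missing labels.

\paragraph{The instance}
Let $\delta=c_1\eps\le1/2$, where $c_1$ is a large absolute constant. Draw independent uniform classes $\pi(x)\in[k]$, and let $\Pi(x,y)=1$ if $\pi(x)=\pi(y)$ and $0$ otherwise. Set $K(x,x)=\delta$. For distinct unordered pairs, let $K(x,y)\in\{-1,1\}$ be independent with mean $\delta\Pi(x,y)$. Fix a set $U$ of $\lfloor n/100\rfloor$ points. The partition $P$ agrees with $\pi$ outside $U$ and puts $U$ in cluster $1$.

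Write $K=\delta\Pi+N$. A symmetric matrix with independent, centered, bounded entries has operator norm $O(\sqrt n)$ with probability $0.99$ \cite[Section 4.4]{Ver18}. In that case $k\norm N/n\le\eps$, by our assumption on $n$. By a Chernoff bound, with probability $0.99$ every class is nonempty and has at most a $2|U|/n$ fraction of its points in $U$. Call the instance \emph{good} if both events hold.

\begin{lemma}\label{lem:recover}
Suppose that the instance is good and that $Q$ satisfies \eqref{eq:task}. Let $q_x$ be the fraction of the cluster of $x$ that has class $\pi(x)$. Then the average of $q_x$ over $x\in U$ is at least $0.77$.
\end{lemma}
\begin{proof}
We mark with a star the quantities defined by the PSD kernel $\Pi$. Its feature map sends $x$ to the $\pi(x)$-th basis vector of $\mathbb R^k$.

Vectors $u,v$ with entries in $[0,1/n]$ satisfy $|u^\top Nv|\le\norm N\sqrt{|u||v|}/n$. So for fractional partitions $z,z'$ with $|z'^j|\le2|z^j|$ for all $j$,
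\begin{equation}\label{eq:noise}
|L(z',cm(z))-\delta L^*(z',cm(z))|\le(2\sqrt2+2)\,k\norm N/n\le5\eps .
\end{equation}
Using the basis vectors as centers shows that $F^*(P)\le2|U|/n\le0.02$. By \eqref{eq:task} and \eqref{eq:noise}, $F^*(Q)\le0.02+11\eps/\delta$.

Let $z'$ agree with $Q$ outside $U$, and let it split each $x\in U$ in the proportions in which $Q$ splits the class of $x$. Then $|z'^j|\le2|Q^j|$. We have $L(Q,\Ccal)\le f_X(\Ccal)+\eps\le L(z',\Ccal)+\eps$. By \eqref{eq:lip}, replacing $\Ccal$ by $cm(Q)$ changes the two sides by at most $4\eps$ and $8\eps$. With \eqref{eq:noise} we obtain
\[
L^*(Q,cm(Q))\le L^*(z',cm(Q))+23\eps/\delta .
\]

The terms outside $U$ cancel. On the left, each $x\in U$ contributes at least $(1-q_x)^2/n$. On the right, each $x\in U$ contributes the average contribution of its class to $F^*(Q)$. As the instance is good, these sum to at most $(2|U|/n)F^*(Q)$. Hence
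\[
\frac1{|U|}\sum_{x\in U}(1-q_x)^2\le2F^*(Q)+\frac n{|U|}\cdot\frac{23\eps}\delta\le0.05
\]
for large $c_1$. The claim follows from Jensen's inequality.
\end{proof}

\paragraph{Putting everything together}
For $x\in U$, consider an observer who sees the run of the algorithm and all classes except $\pi(x)$. The observer picks a uniform member $y$ of the cluster of $x$ and guesses $\pi(y)$, giving up if $y=x$. Averaged over $U$, the probability that $y=x$ is at most $k/|U|\le0.01$. By Lemma~\ref{lem:recover}, the guess is correct with probability at least $0.88\cdot0.76>2/3$, on average over $x\in U$.

Fix $x\in U$. Let $t_x$ be the number of distinct entries $K(x,y)$, $y\ne x$, that the algorithm evaluates. Abort the run, with no guess, just before $t_x$ would exceed $t=k/(50\delta^2)$. Let $\mathbb P_j$ be the law of the observer's view given $\pi(x)=j$. Let $\mathbb P_0$ be its law when all these entries are unbiased signs.

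The partition $P$ does not depend on $\pi(x)$. So only evaluations of $K(x,y)$ with $\pi(y)=j$ contribute to $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$, and each contributes $-\frac12\ln(1-\delta^2)\le\delta^2$. The chain rule gives $\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\delta^2t$. By the inequalities of Pinsker and Jensen,
\[
\Pr[\text{the guess is correct and }t_x\le t]\le\frac1k+\sqrt{\frac{\delta^2t}{2k}}\le0.6 .
\]
Therefore $\Pr[t_x>t]\ge1/15$ on average over $U$. Each evaluation counts towards at most two of the $t_x$. The expected number of evaluations is thus at least $|U|t/30=\Omega(nk\eps^{-2})$. \qed

{\small
\begin{thebibliography}{99}
\bibitem{ACFS02} P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
\bibitem{DGK07} I.~Dhillon, Y.~Guan and B.~Kulis. Weighted graph cuts without eigenvectors: a multilevel approach. \emph{IEEE TPAMI}, 2007.
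\bibitem{FWY19} M.~Fernandez, D.~Woodruff and T.~Yasuda. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. \emph{ICML}, 2019.
\bibitem{Fit61} R.~FitzHugh. Impulses and physiological states in theoretical models of nerve membrane. \emph{Biophysical Journal}, 1961.
\bibitem{FRV21} G.~Fran\c{c}a, M.~Rizzo and J.~Vogelstein. Kernel $k$-groups via Hartigan's method. arXiv:1710.09859.
\bibitem{GGR98} O.~Goldreich, S.~Goldwasser and D.~Ron. Property testing and its connection to learning and approximation. \emph{J. ACM}, 1998.
\bibitem{HH10} B.~Hammer and A.~Hasenfuss. Topographic mapping of large dissimilarity data sets. \emph{Neural Computation}, 2010.
\bibitem{HB94} R.~Hathaway and J.~Bezdek. NERF $c$-means: non-Euclidean relational fuzzy clustering. \emph{Pattern Recognition}, 1994.
\bibitem{JS24} B.~Jourdan and G.~Schwartzman. Mini-batch kernel $k$-means. arXiv:2410.05902, 2024.
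\bibitem{KMN04} T.~Kanungo, D.~Mount, N.~Netanyahu, C.~Piatko, R.~Silverman and A.~Wu. A local search approximation algorithm for $k$-means clustering. \emph{Computational Geometry}, 2004.
\bibitem{Mac67} J.~MacQueen. Some methods for classification and analysis of multivariate observations. \emph{Fifth Berkeley Symposium}, 1967.
\bibitem{MS96} D.~Monderer and L.~Shapley. Fictitious play property for games with identical interests. \emph{J. Economic Theory}, 1996.
\bibitem{MM17} C.~Musco and C.~Musco. Recursive sampling for the Nystr\"om method. \emph{NeurIPS}, 2017.
\bibitem{OVK17} A.~van den Oord, O.~Vinyals and K.~Kavukcuoglu. Neural discrete representation learning. \emph{NeurIPS}, 2017.
\bibitem{PJL26} M.~Pokojovy, J.~M.~Jobe and S.~Lacoste-Julien. Lloyd's $K$-means clustering algorithm is Frank-Wolfe in disguise. \emph{AISTATS}, 2026. arXiv:2607.25190.
\bibitem{Ros14} F.~Rossi. How many dissimilarity/kernel self organizing map variants do we need? arXiv:1407.0611, 2014.
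\bibitem{RLKB03} V.~Roth, J.~Laub, M.~Kawanabe and J.~Buhmann. Optimal cluster preserving embedding of nonmetric proximity data. \emph{IEEE TPAMI}, 2003.
\bibitem{Sch23} G.~Schwartzman. Mini-batch $k$-means terminates within $O(d/\eps)$ iterations. arXiv:2304.00419, 2023.
\bibitem{Scu10} D.~Sculley. Web-scale $k$-means clustering. \emph{WWW}, 2010.
\bibitem{SMD22} G.~So, G.~Mahajan and S.~Dasgupta. Convergence of online $k$-means. arXiv:2202.10640, 2022.
\bibitem{TM17} C.~Tang and C.~Monteleoni. Convergence rate of stochastic $k$-means. \emph{AISTATS}, 2017.
\bibitem{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}
}

\appendix
\section{Omitted proofs for Section~\ref{sec:cycle}}\label{app:cycle}

\paragraph{Proof of Lemma~\ref{lem:barrier}}
Take $c$ so small that $c_1\eta_1\le(l'-l)/2$. If the process exceeds $l'$, it does so during an excursion above $l$. This excursion starts at some time $r\le t$ with $Z_r\le(l+l')/2$.

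Fix $r$ and put $\lambda=c_2/(c_1^2\eta_r)$. For $r\le i<\tau$ with $Z_i>l$ we have $\lambda|Z_{i+1}-Z_i|\le1$. Conditionally on the past,
\[
E[e^{\lambda(Z_{i+1}-Z_i)}]\le1-\lambda c_2\eta_i+\lambda^2c_1^2\eta_i^2\le1 .
\]
So $e^{\lambda Z_i}$, started at $r$ and stopped at $\tau$ or at the end of the excursion, is a nonnegative supermartingale. By Ville's inequality, the excursion exceeds $l'$ with probability at most $e^{-\lambda(l'-l)/2}$. A union bound over $r$ completes the proof. \qed

\paragraph{Proof of Theorem~\ref{thm:cycle}(2)}
Use the construction of Section~\ref{sec:cycle} with $p=1/18$ and with $\sqrt q$ in place of $\bar h(q)$, so that $\rho=1/4$. Call its vertices \emph{old}. In the definition of $H_1$, $n$ continues to denote their number. Add a disjoint regular graph of the same degree on a new set $A_3$, so large that the old vertices form a fraction $\theta$ of all vertices. We choose $\theta$ sufficiently small after $w$ and the old graph are fixed.

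The fourth center $\Ccal^3$ starts uniform on $A_3$. Let $\Gamma'$ be the compact set of quadruples in which $(\Ccal^0,\Ccal^1,\Ccal^2)\in\Gamma$ and $\Ccal^3$ is supported on $A_3$ with entries at most $2/|A_3|$.

We first check that the two components do not interact while the centers are in $\Gamma'$. A point $x$ chooses the center $c$ with the largest score $2\ip xc-\ip cc$. An old point has score at most $0$ for $\Ccal^3$. By the table of entries of $R\bar K$, it has score at least $2/R-O(w)$ for some old center. A new point has score at most $-2/R+O(w)$ for every old center. Its score for $\Ccal^3$ is at least $-O(\theta)$, because the degree is less than the number of old vertices. So the fourth cluster is exactly $A_3$, and Lemmas~\ref{lem:assign} and~\ref{lem:nofix} hold on $\Gamma'$.

Call a batch \emph{typical} if the number of occurrences of each vertex is within a factor $1\pm w^3$ of its expectation. (After passing to twins, we count occurrences of twin classes.) The graph is fixed, so by a Chernoff bound a batch is typical with probability at least $1-e^{-cb}/c$, for a constant $c>0$.

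Consider a step from $\Gamma'$ with a typical batch. It preserves the condition on $\Ccal^3$. Put $\eta=\sqrt{\theta(1-2p)}$. The learning rates are $\alpha^0=\eta(1+O(w))$ and $\alpha^a=\eta\rho(1+O(w))$. Each $cm(B_i^j)$ agrees entrywise with $cm(X_i^j)$ up to a factor $1+O(w^3)$. Therefore the \emph{actual} step, divided by $\eta$, satisfies \eqref{eq:ode}. It also satisfies $\dot H_1\le-\rho H_1+O(w^3\sqrt{H_1})$, which is negative and bounded away from $0$ on the first buffer. So the proof of Lemma~\ref{lem:inward} applies to the actual step.

If $\theta$ is small enough, the $O(\eta^2)$ terms are negligible and no step can cross a buffer. Each of $H_1,H_2,H_3,-H_4$ then decreases whenever the centers are in its buffer. Hence the centers stay in $\Gamma'$ as long as all batches are typical. A union bound over $t$ batches and Lemma~\ref{lem:nofix} complete the proof. \qed

\end{document}
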